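\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{ex}{Example}

\begin{document}

\title{Over-the-Air Federated Learning with Limited Computation, Power and Memory:\\ The Minimax Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study over-the-air federated learning (OTA-FL) when each device has three budgets: an expected number of local steps per round, an instantaneous transmit power, and a number of bits that it can keep between rounds. For smooth non-convex objectives in high dimension, we determine the minimax number of rounds up to logarithmic factors. The data, the dataset sizes and all three budgets may differ across devices. We first prove a lower bound for all protocols, with arbitrary coding, feedback and data-dependent stopping of the local computation. Its main tool limits the coherent gain of the channel by the geometric mean of each device's energy and memory. We then give an algorithm that attains the bound. At high accuracy, a device with $\tau$ local steps, signal-to-noise ratio $\rho$ and $B$ bits of memory is worth $\tau\min\{1,\rho+B/d\}$ noise-free local steps, where $d$ is the model size. In particular, stateless devices then match noise-free learning only if $\rho$ is at least of order one, however many of them there are.
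\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains a shared model on data that stay on edge devices. In wireless networks its bottleneck is the uplink. Over-the-air FL (OTA-FL) lets all $m$ clients transmit at once and uses the channel to add their updates \cite{nazer,amiri,zhu,sery}. Because signals add in amplitude, one expects a large population to tolerate a very low signal-to-noise ratio (SNR) per client.

Yang, Qiu, Liu and Yener \cite{acpc} proposed to use local computation as a means of power control. In their ACPC-OTA-FL algorithm, each client picks its number of local steps so that its normalized update fits an \emph{instantaneous} power limit. Clients keep nothing between rounds, and the reported rate matches that of noise-free FL.

However, several issues remain. First, the number of steps depends on the samples, while the analysis treats it as fixed. The final rate also uses a scaling chosen from a second-moment bound, which enforces the power limit only on average. Second, the lower bound in \cite{acpc} concerns one recursion, so it does not say what a better algorithm could do. Third, a client can also meet a power limit by storing what does not fit and sending it later. This takes memory, which is scarce too. The basic question of joint design is therefore: \emph{given the computation, power and memory of each device, how many rounds does learning take, and how much of one resource replaces another?}

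We answer this question up to logarithmic factors. To state the answer for identical devices, let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\eps$ the target gradient norm. Each client has $\tau$ local steps per round, SNR $\rho$ per coordinate and $B$ bits of memory. Put
\[
q=\frac{\sigma^2}{m\tau\eps^2},\qquad \mu=\min\{1,B/d\}.
\]
The minimax number of rounds is of order $(L\Delta/\eps^2)\,\Phi$, where
\begin{align}
\Phi(m,q,\rho,\mu)&=1+q+\frac1{m\rho}+\min\{\Phi_0,\Phi_1\},\label{eq:phi}\\
\Phi_0=\frac{q^2}{(1+q)\rho},&\qquad
\Phi_1=\frac q\mu+\Big(\frac{q^2}{\mu\rho}\Big)^{1/3},\nonumber
\end{align}
and $\Phi_1=\infty$ if $\mu=0$. The terms $1+q$ are the noise-free cost. Our contributions are as follows.

\begin{itemize}
\item We prove a lower bound with absolute constants for \textbf{all protocols and heterogeneous devices} (Theorem~\ref{thm:lb}). For $q\ge1$ and $\rho\le 1$, it shows that stateless clients are slowed by a factor $1/\rho$ under every stopping rule. An average-power calculation gives only $1+1/(m\rho)$.

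\item We give an algorithm that \textbf{attains the bound for every memory size}, up to logarithmic factors (Theorem~\ref{thm:ub}). It uses a fixed number of local steps. Hence data-dependent stopping gains at most logarithmic factors in the worst case.

\item We obtain the \textbf{exchange rates} between the resources (Corollary~\ref{cor}). Local steps beyond $\sigma^2/(m\eps^2)$ do not improve the noise-free order. Over the air they lower the required power quadratically, by a total factor of $m$, and then stop helping.
\end{itemize}

\section{Related Work}

Most analyses of OTA-FL give upper bounds for a specific scheme \cite{amiri,zhu,sery}. Reference \cite{charles} extends the design of \cite{acpc} to imperfect channel knowledge. References \cite{wen,xiang} give recent $\mathcal O(1/\sqrt T)$ non-convex guarantees for non-coherent and for heterogeneous mobile networks.

The closest converses are those of Jha, Mayekar and Tyagi \cite{jmt} for one client and of Jha \cite{jha} for a multiple access channel (MAC). They concern a convex function common to all clients, an average power constraint, and encoders that act on one gradient taken at the server's query point. Local computation and client memory do not appear in that model. For non-convex objectives, \cite{huang,tyurin} prove communication lower bounds for prescribed classes of compressors.

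Clipping is known to bias stochastic gradients \cite{koloskova}. Storing the residual is a standard remedy for compression and clipping errors \cite{seide,amiri,uclip}, and it uses a model-sized buffer. We know of no earlier converse that quantifies the memory needed under a power constraint.

Our proofs use several known ideas. The hard instance builds on the hidden chain of Carmon et al.\ \cite{carmon}, the Bernoulli masking of Arjevani et al.\ \cite{arjevani}, and the splitting of a chain between machines \cite{as}. We add a reusable workspace, so that \emph{every} link costs $\Omega(d)$ nats. Treating memory as a message follows \cite{shamir,steinhardt}. Our energy--memory inequality is inspired by the information--estimation identity of \cite{kzz}. For other converses on the Gaussian MAC with feedback, see \cite{lapidoth,sula}. The algorithm uses gradient differences with normalized steps \cite{spider}, their arrangement in a tree \cite{arora}, random rotations \cite{suresh}, and digital summation over the air \cite{nazer,jha}.

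\section{System Model}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Information is measured in nats.

\subsection{Over-the-Air Federated Learning Model}

A server and $m$ clients seek a stationary point of
\[
F(\x)=\sum_{i\in[m]}\alpha_iF_i(\x),\qquad \x\in\R^d,
\]
where $0<\alpha_i\le1/2$ and $\sum_i\alpha_i=1$. Let $\alpha_{\min}=\min_i\alpha_i$ and $K=L\Delta/\eps^2$.

\begin{assum}[Smoothness]\label{a1}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assum}
\begin{assum}[Stochastic Gradients]\label{a2}
A local step of client $i$ at $\x$ draws a fresh independent sample. It returns only a vector with mean $\nabla F_i(\x)$ and total variance at most $\sigma^2$.
\end{assum}
\begin{assum}[Bounded Gradients]\label{a3}
$\|\nabla F_i(\x)\|\le G$ for all $i,\x$.
\end{assum}

No similarity between the $F_i$ is assumed, and $G$ enters our upper bound only through a logarithm.

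The \emph{public history} consists of all past channel outputs and all public coins drawn so far. The downlink is error-free, so every client has this history for free. In round $t$, client $i$ starts from the public history, its memory and fresh private coins.
\begin{enumerate}
\item It takes local steps at arbitrary, adaptively chosen points, until a stopping time $\tau_t^i$. We require $\E\tau_t^i\le\tau_i$ for every history, every memory content and every local oracle obeying Assumptions~\ref{a1}--\ref{a3}. Here $\tau_i\ge2$ is an integer.
\item It transmits an arbitrary function of what it knows.
\item It stores at most $B_i$ bits and forgets everything else.
\end{enumerate}
Working space within a round is unlimited. Clients with $B_i=0$ are \emph{stateless}, and $B_i=\infty$ is allowed.

\subsection{Communication Model}

All uplink communication goes through the Gaussian MAC
\[
\y_t=\sum_{i\in[m]}h_i\z_t^i+\mathbf w_t,\qquad \mathbf w_t\sim\mathcal N(\mathbf 0,\sigma_c^2\mathbf I_d).
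\]
The gains $h_i\neq0$ are fixed and known. As in \cite{acpc}, we require $\|\z_t^i\|^2\le P_i$ for every realization. The SNR of client $i$ is $\rho_i=h_i^2P_i/(d\sigma_c^2)$.

After $T$ rounds the server outputs $\hat\x$. Let $T^*$ be the least $T$ for which some protocol guarantees $\E\|\nabla F(\hat\x)\|^2\le\eps^2$ whenever Assumptions~\ref{a1}--\ref{a3} hold and $F(\mathbf 0)-\inf F\le\Delta$.

We partition the clients into $J$ \emph{types}. Clients of a type $S$ have the same budgets $(\tau_S,\rho_S,B_S)$, and their weights differ by at most a factor of two. Put $m_S=|S|$, $w_S=\sum_{i\in S}\alpha_i$, $\mu_S=\min\{1,B_S/d\}$, and
\begin{gather}
q_S=\frac{w_S^2\sigma^2}{m_S\tau_S\eps^2},\qquad \Phi_S=\Phi(m_S,q_S,\rho_S,\mu_S),\nonumber\\
T_\eps=K\Big(1+\max_S w_S\Phi_S\Big).\label{eq:Teps}
\end{gather}
This covers arbitrary devices. Indeed, $T^*$ is monotone in each budget, and rounding budgets up or down to powers of two changes \eqref{eq:Teps} by a constant factor. After rounding, $J$ is polylogarithmic in the dynamic ranges of the weights and budgets.

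\section{Impacts of Power, Computation and Memory Constraints on OTA-FL}

We first give the lower bound. A scalar example then shows why stopping rules cannot avoid it.

\subsection{A Lower Bound for All Protocols}

\begin{theorem}[Lower Bound]\label{thm:lb}
Suppose that $K\ge C/\alpha_{\min}$, $G^2\ge CL\Delta/\alpha_{\min}$ and $d\ge CK\log(T_\eps\sum_i\tau_i)$. Then
\[
T^*\ge c\,T_\eps .
\]
This remains true if a round has any finite number of scalar channel uses, with feedback after each, and total energy at most $P_i$ for client $i$.
\end{theorem}

\begin{proof}[Proof Sketch]
The objective is a chain of locks. Each lock opens only when a workspace in $\x$ is aligned with a random key, which takes $\Omega(d)$ nats to describe. One group of clients holds the locks. Another holds the keys, but a local step reveals the current key only with small probability. In each round, $\mathcal O(1/q)$ clients see it on average.

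Only clients that have seen the key can contribute information about it, and they cannot borrow energy from other rounds. What they send at once gives $\Phi_0$. What they send later must pass through memory. We show that over $n$ rounds, each sighting contributes $\mathcal O(\min\{B,\sqrt{n\rho dB}\})$ nats in this way, however the memories are correlated. This gives $\Phi_1$. The full proof is in Section~\ref{sec:lb}.
\end{proof}

\subsection{Impact of Adaptive Stopping}

\begin{ex}[Stopping Cannot Hide Rare Gradients]\label{ex}
{\em Let $0<g<\sigma$. Oracle I always returns $0$. Oracle II returns $\sigma^2/g$ with probability $g^2/\sigma^2$ and $0$ otherwise, so it has mean $g$ and variance at most $\sigma^2$. Consider any rule that takes at most $\tau$ samples on average and outputs a number in $[-R,R]$. By Wald's identity, it sees a nonzero sample with probability at most $\tau g^2/\sigma^2$. Its two expected outputs therefore differ by at most $2R\tau g^2/\sigma^2$. If it is unbiased for both oracles, then $R\ge\sigma^2/(2\tau g)$.}\qed
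\end{ex}

The required peak amplitude thus grows as the gradient shrinks, although the root mean square of a $\tau$-sample average stays near $\sigma/\sqrt\tau$.

This matters for identical clients with $G^2\le\sigma^2/\tau$. Linear transmission under an \emph{average} power limit adds variance $\mathcal O(\sigma^2/(\tau m^2\rho))$, which is a factor $\mathcal O(1/(m\rho))$ times the sampling variance $\sigma^2/(m\tau)$. A calculation of this kind underlies the rate in \cite{acpc}, and it suggests that $\rho=1/m$ suffices. Under the instantaneous limit, Theorem~\ref{thm:lb} shows that every stateless protocol with $q\ge1$ loses a factor $\Omega(m)$ at that SNR.

\section{Algorithm Design}

Algorithm~\ref{alg} runs normalized gradient descent with step length $\gamma$. The server keeps an estimate $\g_S$ of $\nabla F_S$ for each type, where $F_S=w_S^{-1}\sum_{i\in S}\alpha_iF_i$. Types take turns on the channel, and light types are refreshed less often. Let $M_S$ be the largest power of two not exceeding $m_S$.

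\begin{algorithm}[t]
\caption{OTA-FL with Joint Computation, Power and Memory Control.}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\x=\mathbf 0$.
\FOR{$s=0,1,\dots,\lceil4\Delta/(\gamma\eps)\rceil$}
\FOR{each type $S$ with $k=s/\lceil1/w_S\rceil$ an integer}
\STATE Set $\x_{S,k}=\x$.
\IF{$M_S$ divides $k$}
\STATE Obtain $\g_{S,k}\approx\nabla F_S(\x)$ by Lemma~\ref{lem:digital}.
\ELSE
\STATE Let $j$ be the largest power of two dividing $k$.
\STATE Estimate $\nabla F_S(\x)-\nabla F_S(\x_{S,k-j})$ by Lemma~\ref{lem:analog}, and add $\g_{S,k-j}$ to obtain $\g_{S,k}$.
\ENDIF
\STATE Set $\g_S=\g_{S,k}$.
\ENDFOR
\STATE Set $\g=\sum_Sw_S\g_S$. If $\|\g\|\le\eps/2$, return $\x$.
\STATE Update $\x\leftarrow\x-\gamma\g/\|\g\|$.
\ENDFOR
\STATE Return $\x$.
\end{algorithmic}
\end{algorithm}

The main new component is the use of memory in Lemma~\ref{lem:analog}. A client cuts its update into short packets and repeats each packet for a time proportional to its squared norm. Large packets stay in memory for long, but they are rare. Only polylogarithmically many packets are therefore stored at once.

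Let $\lambda=\log(2+d+m+K+(G+\sigma)/\eps)$.

\begin{theorem}[Convergence Rate]\label{thm:ub}
Suppose that $K\ge1/\alpha_{\min}$ and $\min\{1,\rho_i\}d\ge C\lambda^2$ for all $i$. With a suitable $\gamma$, Algorithm~\ref{alg} meets all three budgets on every realization. It guarantees $\E\|\nabla F(\hat\x)\|^2\le\eps^2$ within
\[
C(J\lambda)^C\,T_\eps
\]
rounds.
\end{theorem}

\begin{proof}[Proof Sketch]
Up to logarithms, a difference across $j$ refreshes costs $j\Phi_S$ rounds and is needed once in $2j$ refreshes. A full gradient costs at most $m_S\Phi_S$ rounds and is needed once in $M_S$ refreshes. Each estimate is a sum of $\mathcal O(\log m)$ such pieces, so errors do not accumulate. Type $S$ is refreshed in a fraction $w_S$ of the steps, which gives \eqref{eq:Teps}. The full proof is in Section~\ref{sec:ub}.
\end{proof}

If $K$ and $G$ satisfy Theorem~\ref{thm:lb} and the $\rho_i$ and $\mu_i$ are fixed, both theorems apply for all large $d$. They then identify $T^*$ with $T_\eps$ up to a factor $C(J\lambda)^C$. Comparing the terms of \eqref{eq:phi} gives the following consequences, in which $\asymp$ and $\gtrsim$ hide absolute constants.

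\begin{corollary}[Exchange Rates]\label{cor}
(i) If $q_S\ge\max\{1,1/\rho_S\}$, then
\[
\Phi_S\asymp\frac{q_S}{\min\{1,\rho_S+\mu_S\}}.
\]
This is the noise-free cost with $\tau_S\min\{1,\rho_S+\mu_S\}$ local steps.

(ii) For identical clients with $q\ge1$, we have $\Phi\asymp1+q$ if and only if $\rho\gtrsim1$, or both $\mu\gtrsim1$ and $\rho\gtrsim1/q$.

(iii) For identical clients with $q\le1$ and any memory, we have $\Phi\asymp1$ if and only if $\rho\gtrsim\max\{q^2,1/m\}$.
\end{corollary}

Part (i) confirms the design principle of \cite{acpc} and gives its price: a stateless device with $\rho\le1$ compensates for half the power with twice the local steps. Part (ii) says that at low SNR, the noise-free rate needs a buffer of the order of the model size. Table~\ref{tab} lists the regimes. Each row is dominant for some parameters. For example, $q=1$, $m=1/\rho$ and $\mu=\rho^{1/4}$ give $\Phi\asymp\rho^{-5/12}$, from the fourth row.

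\begin{table}[t]
\caption{Channel terms of $\Phi$ for identical clients with $B\le d$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Regime}&\textbf{Term}&\textbf{Depends on}\\\hline
Memory unused, $q\ge1$&$q/\rho$&$\tau P$\\\hline
Memory unused, $q\le1$&$q^2/\rho$&$\tau^2P$\\\hline
Memory used, $q\ge\mu^2/\rho$&$q/\mu$&$\tau B$\\\hline
Memory used, $q\le\mu^2/\rho$&$(q^2/(\mu\rho))^{1/3}$&$\tau^2PB$\\\hline
$q\le m^{-1/2}$&$1/(m\rho)$&$P$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined, up to logarithmic factors, the number of rounds that non-convex OTA-FL needs with heterogeneous data and heterogeneous budgets of computation, instantaneous power and memory. The result is a worst case over gradient noise of bounded variance, in high dimension, with fresh samples and fixed known gains. Lighter tails, or the ability to revisit a sample in later rounds, may allow faster rates. Those settings and the logarithmic gap remain open.

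\onecolumn
\allowdisplaybreaks
\section{Proof}

Absorb the gains into the inputs and rescale the output. The noise then has unit variance per channel use, and client $i$ has energy $\rho_id$ per round.

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

\subsubsection{The hard instance}
Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,2]$ and $\theta=1$ on $[3,\infty)$. Put
\[
\Psi(t)=\theta(2t+3/2),\qquad \Gamma(t)=\int_{-\infty}^t\theta(r+1)\,dr .
\]
Thus $\Psi(t)=0$ for $t\le1/4$ and $\Psi(t)=1$ for $t\ge3/4$. Also $\Gamma(t)=0$ for $t\le1$ and $\Gamma'(t)=1$ for $t\ge2$.

In any dimension, let $\psi(\bv)=\chi(\|\bv\|)\bv/\|\bv\|$. Here $\chi$ is a fixed smooth function, constant for large arguments, with $\chi(r)=r$ for $r\le7$, $0\le\chi'\le1$ and $\chi\le8$. So $\psi$ is the identity on the ball of radius $7$, and $\|\psi\|\le8$, $\|D\psi\|\le1$, $\|D^2\psi\|\le C$. Let $H\ge0$ be the Huber function with $H(\mathbf 0)=0$ whose gradient is the projection $\Pi$ onto the ball of radius $2$.

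Let $N\le d/4$. Write $\x=(\x^0,\x^1,\dots,\x^N)$, with $\x^0\in\R^{\lceil d/2\rceil}$ and $\x^k\in\R^{\lfloor d/(2N)\rfloor}$ for $k\ge1$. Any remaining coordinates are unused. Draw uniformly random orthonormal \emph{keys} $\bv_1,\dots,\bv_N$ in the space of $\x^0$. Independently, draw a uniform unit vector $\bu_k$ in the space of each $\x^k$. Define
\[
a_k=\langle\bu_k,\psi(\x^k)\rangle,\qquad b_k=\langle\bv_k,\psi(\x^0)\rangle,\qquad \theta_k=\theta(a_k),\qquad \mathbf V=\sum_{k=1}^N(\theta_{k-1}-\theta_k)\bv_k,
\]
with $\theta_0=1$ and $\theta_{N+1}=0$. Let $f=f_{\rm key}+f_{\rm lock}$, where
\begin{align*}
f_{\rm key}(\x)&=-\kappa_1\langle\psi(\mathbf V),\psi(\x^0)\rangle,\\
f_{\rm lock}(\x)&=\kappa_1H(\x^0)+\kappa_3\sum_{k=1}^N\Gamma(\|\x^k\|-5)-\sum_{k=1}^N\Big[(\Psi(b_k)+\theta_{k+1})a_k+\kappa_2\Gamma(a_k)\Big].
\end{align*}
The first function pulls $\x^0$ towards the current key. Once $\x^0$ is aligned with $\bv_k$, the second pushes $a_k$ up, and this switches the key to $\bv_{k+1}$.

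We also need two truncations. The function $f_{\rm key}^k$ replaces $\theta_j$ by $0$ for $j\ge k$. It depends only on $\bu_{<k}$ and $\bv_{\le k}$. The function $f_{\rm lock}^k$ replaces $\theta_j$, $\Psi(b_j)$ and $\Gamma(a_j)$ by $0$ for $j>k$. It depends only on $\bu_{\le k}$ and $\bv_{\le k}$.

\begin{lemma}\label{lem:f}
There are absolute constants $\kappa_1,\kappa_2,\kappa_3,C_1\ge1$ with the following properties.

(i) Both functions have $C_1$-Lipschitz gradients, $\|\nabla f_{\rm key}\|\le C_1$, and $\|\nabla f_{\rm lock}\|\le C_1\sqrt N$. The same holds for their truncations.

(ii) $f(\mathbf 0)-\inf f\le C_1N$.

(iii) If $a_N\le1$, then $\|\nabla f(\x)\|\ge1/2$.
\end{lemma}

\begin{proof}
We have $|a_k|\le8$ and $\sum_kb_k^2\le64$. Hence at most $1024$ of the numbers $\Psi'(b_k)$ are nonzero.

(i) Fix any absolute constants $\kappa_1,\kappa_2,\kappa_3$. Bounds on the operator norms of first and second derivatives are preserved when maps are applied blockwise. Up to constants, they are also preserved under composition. So $\x\mapsto\psi(\mathbf V)$ and $\x\mapsto\psi(\x^0)$ are bounded and have bounded first and second derivatives. The product rule gives the claims for $f_{\rm key}$.

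The first two terms of $f_{\rm lock}$ are sums over blocks of functions with bounded, Lipschitz gradients. Write the last sum as $g(a,b)$. Its Hessian in $(a,b)$ has bounded entries, with a bounded number in each row. Also $|\partial g/\partial a_k|\le C$ and $\|\nabla_bg\|\le C$. The Hessian of $g$ in $\x$ has two further parts. The first, $\sum_k(\partial g/\partial a_k)\nabla^2a_k$, is block diagonal with bounded blocks. The second, $\langle\sum_k(\partial g/\partial b_k)\bv_k,D^2\psi(\x^0)\rangle$, is bounded because $\|\nabla_bg\|\le C$. Each of the $N+1$ gradient blocks is bounded. Truncation affects none of these estimates.

(ii) We have $f(\mathbf 0)=0$, $f_{\rm key}\ge-64\kappa_1$ and $f_{\rm lock}\ge-N(16+\kappa_2\Gamma(8))$.

(iii) Suppose that $\|\nabla f(\x)\|<1/2$. For $k\ge1$,
\begin{align*}
\nabla_{\x^k}f&=D_k\,D\psi(\x^k)^\top\bu_k+\kappa_3\Gamma'(\|\x^k\|-5)\frac{\x^k}{\|\x^k\|},\\
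D_k&=-\Psi(b_k)-\theta_{k+1}-\kappa_2\Gamma'(a_k)+\theta'(a_k)r_k,\qquad |r_k|\le C\kappa_1.
\end{align*}
Given $\kappa_1$, choose $\kappa_2$ so that $D_k\le-1$ whenever $a_k\in[2,3]$. Then choose $\kappa_3\ge1+\sup|D_k|$.

If $\|\x^k\|\ge7$, the $k$th gradient block has norm at least $1$. So $\|\x^k\|<7$, and the block equals $D_k\bu_k+t\x^k/\|\x^k\|$ with $t\ge0$. If $t>0$ and $a_k\le3$, then $\|\x^k\|>6$, so the cosine between $\bu_k$ and $\x^k$ is at most $1/2$. For $D_k\le0$ and $a_k\le3$, the squared norm of the block is therefore at least $D_k^2-|D_k|t+t^2\ge3D_k^2/4$. We conclude that
\begin{equation}\label{eq:no}
\text{no index $k$ has both $a_k\le3$ and $D_k\le-1$.}
\end{equation}

By \eqref{eq:no}, each $a_k$ is either low ($a_k<2$) or high ($a_k>3$). A low $a_k$ cannot be followed by a high $a_{k+1}$, because then $D_k\le-\theta_{k+1}=-1$. If $a_N\le1$, there is thus an index $k$ such that $a_j$ is high exactly for $j<k$. Then $\mathbf V=\bv_k$, and
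\[
\nabla_{\x^0}f=\kappa_1\big(\Pi(\x^0)-D\psi(\x^0)^\top\bv_k\big)-D\psi(\x^0)^\top\sum_j\Psi'(b_j)a_j\bv_j .
\]
The last term has norm at most a constant $C'$ that does not depend on the $\kappa$'s. Take $\kappa_1=4(C'+1)$. Then $\|\Pi(\x^0)-D\psi(\x^0)^\top\bv_k\|\le1/4$, so $\|\Pi(\x^0)\|\le5/4$. Hence $\Pi$ and $\psi$ are the identity near $\x^0$, and $\|\x^0-\bv_k\|\le1/4$. This gives $b_k\ge3/4$ and $D_k\le-1$, contradicting \eqref{eq:no}.
\end{proof}

Choose a nonempty set $A$ of \emph{key clients} with total weight $w\le1/2$. The others are \emph{lock clients}. Put $L'=wL/C_1$, $N=\lfloor wK/(16C_1^2)\rfloor\ge4$, and
\[
F_i(\x)=\frac{16\eps^2}{L'w}f_{\rm key}\Big(\frac{L'\x}{4\eps}\Big)\quad(i\in A),\qquad
F_i(\x)=\frac{16\eps^2}{L'(1-w)}f_{\rm lock}\Big(\frac{L'\x}{4\eps}\Big)\quad(i\notin A).
\]
Lock clients receive exact gradients. A key client receives $(\xi/p)\nabla F_i(\x)$, with a fresh $\xi\sim\mathrm{Bernoulli}(p)$ and
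\[
p=\min\{1,(4C_1\eps/(w\sigma))^2\}.
\]
By Lemma~\ref{lem:f}, Assumptions~\ref{a1} and~\ref{a2} hold and $F(\mathbf 0)-\inf F\le\Delta$. The local gradients have norm at most $C\eps\max\{1/w,\sqrt N\}\le C\sqrt{L\Delta/\alpha_{\min}}$, so Assumption~\ref{a3} holds. The three assumptions also hold for the truncations. Finally, $\nabla F(\x)=4\eps\nabla f(L'\x/(4\eps))$. From now on we describe points in the rescaled variable.

\subsubsection{Stages}
Fix a $T$-round protocol, and treat the server's coins as public. Add a round $T+1$ in which one lock client queries $\hat\x$, followed by idle rounds. A query \emph{touches link $j$} if $a_j>1$ or $b_j>1/4$ there. We define two auxiliary runs that use the same coins and noise as the real run.

The \emph{staged run} starts in stage $1$. In stage $k$, the oracles use $f_{\rm key}^k$ and $f_{\rm lock}^k$. The stage ends after the first round in which a lock client touches link $k$. A \emph{leak} is a query in stage $k$ that touches a link $j>k$, or a query of a key client in stage $k$ with $a_k>1$. Until the first leak, the staged and real runs agree.

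The \emph{$k$th frozen run} branches off at the start of stage $k$ and uses $f_{\rm key}^k$ and $f_{\rm lock}^{k-1}$ forever. It does not depend on $\bu_k$. The gradients of $f_{\rm lock}^k$ and $f_{\rm lock}^{k-1}$ agree at points that do not touch link $k$. So the first round in which a lock client touches link $k$ is the same in the staged and frozen runs. The key clients also make the same queries up to and including that round, because computation precedes transmission.

Before stage $k$, the staged run depends on the instance only through $\bu_{<k}$ and $\bv_{<k}$. Condition on these vectors and on the run up to the start of stage $k$. Then $\bu_k$ is still uniform, and $\bv_k$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. We use the spherical cap bound $\Pr(\langle\bu,\z\rangle>t)\le\exp(-d't^2/(2\|\z\|^2))$ for a uniform unit vector $\bu\in\R^{d'}$. For a point chosen independently of the vector in question, it gives
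\begin{equation}\label{eq:cap}
\Pr(a_k>1)\le e^{-c_0d/N},\qquad \Pr(b_k>1/4)\le e^{-c_0d},
\end{equation}
with an absolute constant $c_0>0$.

\subsubsection{Information about one key}
Keep this conditioning and consider the $k$th frozen run. Let $\omega$ consist of all coins and all oracle bits $\xi$ of its first $n+1$ rounds, with an infinite sequence of bits for each client and round. Then $\omega$ is independent of $\bv_k$ and of the channel noise. Let $Y=(Y_l)$ be the scalar channel outputs of the first $n$ rounds, and put $I_n=I(\bv_k;Y\mid\omega)$.

\begin{lemma}[Energy--Memory Inequality]\label{lem:info}
Suppose that all key clients have budgets $(\tau,\rho,B)$. Let $\cE=\rho d$, $\nu\ge|A|\tau p$ and $W=n\cE(\nu+\nu^2)$. Then
\begin{align}
I_n&\le W+n\nu B,\label{eq:ia}\\
I_n&\le W+2n\nu\sqrt{n\cE B},\label{eq:ib}\\
I_n&\le n\cE\min\{|A|^2,\ n\nu+n^2\nu^2\}.\label{eq:ic}
\end{align}
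\end{lemma}

\begin{proof}
A key client is \emph{informed} in a round if one of its queries in that round has $\xi=1$. Given the key and the state at the start of the round, clients are informed independently. By Wald's identity, each is informed with probability at most $\tau p$. So the number $X_t$ of clients informed in round $t$ has conditional mean and variance at most $\nu$.

We may replace each channel use by $r$ uses, with the input divided by $\sqrt r$ and with independent unit noises. The sum of the new outputs, divided by $\sqrt r$, serves as the old output. Energies are unchanged and $I_n$ cannot decrease. Taking $r\ge|A|^2\cE$, we may assume that the key clients' total input lies in $[-1,1]$ at each use.

Let $\cY_l=\sigma(\omega,Y_{<l})$, and let $t=t(l)$ be the round containing use $l$. Let $M_i^t$ list the memory contents of client $i$ at the starts of rounds $1,\dots,t$. From $\cY_l$ and $M_i^t$ one can simulate round $t$ of key client $i$ with all oracle answers equal to zero. The simulation shows whether the client is informed in round $t$. If it is not, the simulation also gives its current input and, at the end of the round, its next memory content.

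Decompose the total input at use $l$ as
\[
Z_l=Z_l^0+Z_l^{\rm new}+\sum_{i\in A}z_{i,l}^{\rm old}.
\]
Here $Z_l^0$ comes from the lock clients and from the key clients not informed in any of the rounds $1,\dots,t$. By the simulation, it is $\cY_l$-measurable. The term $Z_l^{\rm new}$ comes from the clients informed in round $t$. The term $z_{i,l}^{\rm old}$ is the input of client $i$ if it was informed earlier but not in round $t$, and is zero otherwise. It is determined by $\cY_l$ and $M_i^t$.

The energy limit holds for every realization. Together with the triangle inequality within each round, this gives
\begin{equation}\label{eq:energy}
\sum_l\E(Z_l^{\rm new})^2\le\cE\sum_t\E X_t^2\le W,\qquad \sum_l\E(z_{i,l}^{\rm old})^2\le n\cE\cdot n\tau p .
\end{equation}
Let $H_{i,t}$ be the entropy of the memory that client $i$ writes in round $t$, given $\omega$, $M_i^t$ and the outputs through round $t$. This memory is determined unless the client is informed in round $t$. Hence
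\begin{equation}\label{eq:entropy}
\sum_tH_{i,t}\le n\tau pB .
\end{equation}
We will also use that a scalar Gaussian channel with unit noise carries at most half the variance of its input.

\emph{Proof of \eqref{eq:ia}.} Reveal the memories of all key clients after each round, and apply the chain rule. At use $l$, only $Z_l^{\rm new}$ is then unknown, so the outputs contribute at most $W/2$. By \eqref{eq:entropy}, the memories contribute at most $n\nu B$.

\emph{Proof of \eqref{eq:ic}.} Put $\widetilde Z_l=Z_l-\E[Z_l\mid\cY_l]$ and $\Sigma=\sum_l\E\widetilde Z_l^2$. The chain rule gives $I_n\le\Sigma/2$. If $X$ clients are informed at least once, then
\[
\Sigma\le\sum_l\E(Z_l-Z_l^0)^2\le n\cE\,\E X^2 .
\]
We have $X\le|A|$. Also, $X\le\sum_tX_t$, and this sum is at most $n\nu$ plus a centered martingale of variance at most $n\nu$. So $\E X^2\le n^2\nu^2+n\nu$.

\emph{Proof of \eqref{eq:ib}.} We may assume $B<\infty$. Put
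\[
\delta_{i,l}=\E[\widetilde Z_l\mid\cY_l,M_i^t]=\E[Y_l\mid\cY_l,M_i^t]-\E[Y_l\mid\cY_l].
\]
Given $\cY_l$, the input lies in an interval of length $2$. By Hoeffding's lemma, $Y_l$ is then sub-Gaussian with variance proxy $2$. By the Donsker--Varadhan inequality, any law whose mean differs from that of $Y_l$ by $\delta$ has divergence at least $\sup_s(s\delta-s^2)=\delta^2/4$ from it. Hence
\[
\E\delta_{i,l}^2\le4I(M_i^t;Y_l\mid\cY_l).
\]
The conditional entropy $H(M_i^t\mid\cY_l)$ starts at zero and stays nonnegative. It drops by $I(M_i^t;Y_l\mid\cY_l)$ at use $l$, and it rises by $H_{i,t}$ at the end of round $t$. So \eqref{eq:entropy} gives $\sum_l\E\delta_{i,l}^2\le4n\tau pB$.

Since $\E[\widetilde Z_lZ_l^0]=0$, the Cauchy--Schwarz inequality and \eqref{eq:energy} yield
\[
\Sigma=\sum_l\E[\widetilde Z_lZ_l^{\rm new}]+\sum_{i\in A}\sum_l\E[\delta_{i,l}z_{i,l}^{\rm old}]
\le\sqrt{\Sigma W}+2|A|\,n\tau p\sqrt{n\cE B}.
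\]
Using $\sqrt{\Sigma W}\le(\Sigma+W)/2$, we obtain $\Sigma\le W+4n\nu\sqrt{n\cE B}$. This proves \eqref{eq:ib}.
\end{proof}

\subsubsection{From information to rounds}
Let $c_1=c_0/64$. Call an integer $n\ge0$ \emph{admissible} for $A$ if one of the following holds:
\begin{itemize}
\item $np\sum_{i\in A}\tau_i\le1/32$;
\item $I_n\le c_1d$ for every stage and every starting state.
\end{itemize}

\begin{lemma}\label{lem:rounds}
If $n$ is admissible and $N(n+1)\le 4T_\eps$, then $T^*\ge N(n+1)/4\ge cwK(n+1)$.
\end{lemma}

\begin{proof}
Suppose that $T+1\le N(n+1)/2$. In each run, the expected number of queries is at most $Q=N(n+1)\sum_i\tau_i$. By the hypothesis on $d$,
\[
3NQe^{-c_0d/N}\le1/32,\qquad Qe^{-c_0d}\le e^{-c_0d/2},\qquad c_1d\ge1.
\]

We first bound the probability of a leak. Apply \eqref{eq:cap} to link $j$ and the queries made before stage $j$. Apply it also to $\bu_k$ and the key clients' queries in the $k$th frozen run. Summing over $j$ and $k$, a leak has probability at most $3NQe^{-c_0d/N}\le1/32$.

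Call a stage \emph{short} if it starts and lasts at most $n+1$ rounds. If stage $k$ is short, a lock client touches link $k$ in the first $n+1$ rounds of the frozen run. The probability that this happens through $a_k>1$ is at most $1/32$. Let $\mathcal H$ be the event that it happens through $b_k>1/4$.

Under the first admissibility condition, no client is informed in the first $n$ rounds, except with probability $1/32$. The lock queries through round $n+1$ then agree with those of a run in which all key oracles return zero. That run does not depend on $\bv_k$. So $\Pr(\mathcal H)\le1/32+Qe^{-c_0d}\le1/16$.

Under the second condition, note that these lock queries are functions of $(\omega,Y)$. If $\bv_k$ were independent of $(\omega,Y)$, then $\mathcal H$ would have probability at most $e^{-c_0d/2}$. Data processing for the indicator of $\mathcal H$ gives $I_n\ge\Pr(\mathcal H)c_0d/2-\log2$. Again $\Pr(\mathcal H)\le1/16$.

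Each stage is therefore short with probability at most $1/8$. To finish all $N$ stages by round $T+1$, at least $N/2$ of them must be short. By Markov's inequality, this has probability at most $1/4$.

With probability above $1/2$, there is thus no leak and stage $N$ is not finished. In that case the query $\hat\x$ does not touch link $N$, and Lemma~\ref{lem:f} gives $\|\nabla F(\hat\x)\|\ge2\eps$. So $\E\|\nabla F(\hat\x)\|^2>\eps^2$ for some instance. It follows that $T^*>N(n+1)/2-1\ge N(n+1)/4$.
\end{proof}

\subsubsection{Choice of the key clients}
Each choice below satisfies $N(n+1)\le4T_\eps$ when its constant $c$ is small.

First, some set $A$ has weight in $[1/4,1/2]$. Take one client of weight at least $1/4$ if there is one, and otherwise add clients greedily. The value $n=0$ is admissible, so $T^*\ge cK$.

Next, fix a type $S$ and write $\tau,\rho,B,\mu,q$ for its parameters. Let $A$ be a single client of $S$, so that $w\ge w_S/(2m_S)$. By \eqref{eq:ic}, $n=\lfloor c/\rho\rfloor$ is admissible. Hence $T^*\ge cKw_S/(m_S\rho)$.

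The remaining terms vanish if $\sigma=0$, so assume $\sigma>0$. Let $A$ be the $\max\{1,\lfloor m_S/2\rfloor\}$ lightest clients of $S$. Then $w_S/6\le w\le1/2$, and we may take $\nu=C/q$. In particular, $W\le Cnd/\Phi_0$. For small $c$, the following three values are admissible:
\[
n_0=\lfloor cq\rfloor,\qquad n_1=\Big\lfloor c\min\Big\{\Phi_0,\frac q\mu\Big\}\Big\rfloor,\qquad n_2=\Big\lfloor c\min\Big\{\Phi_0,\Big(\frac{q^2}{\mu\rho}\Big)^{1/3}\Big\}\Big\rfloor .
\]
Indeed, $n_0\nu\le1/32$. If $\mu<1$, then $B=\mu d$. In this case \eqref{eq:ia} gives $I_{n_1}\le Ccd$, and \eqref{eq:ib} gives
\[
I_{n_2}\le Ccd+Cn_2^{3/2}\sqrt{\rho\mu}\,d/q\le Ccd .
\]
If $\mu=1$, then $n_1\le n_0$. Moreover, either $n_2\nu\le1/32$, or \eqref{eq:ic} gives $I_{n_2}\le33n_2^3\nu^2\rho d\le Cc^3d$.

Finally, $\min\{\Phi_0,x+y\}\le\min\{\Phi_0,x\}+\min\{\Phi_0,y\}$. Averaging the bounds from Lemma~\ref{lem:rounds} therefore gives $T^*\ge cK(1+w_S\Phi_S)$ for every $S$. The argument allowed any number of channel uses per round and feedback after each. This proves Theorem~\ref{thm:lb}.\qed

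\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

In this subsection, $\tO$ hides absolute constants and powers of $\lambda$.

\subsubsection{Two estimation procedures}
Consider one type, with $m$ clients and budgets $\rho$ and $B$. All other clients are silent. In each round, client $i$ can draw a fresh independent copy of a random vector $\bv_i\in\R^d$ with mean $\bar\bv_i$, where
\[
\|\bar\bv_i\|\le4G,\qquad \E\|\bv_i-\bar\bv_i\|^2\le mq\eta^2 .
\]
The server wants to estimate $\bar\bv=m^{-1}\sum_i\bar\bv_i$. We assume that $q$ and $G/\eta$ are at most $e^{\mathcal O(\lambda)}$, as they will be in the application. Write $\Phi=\Phi(m,q,\rho,\mu)$.

We make two reductions. We may assume $q\ge m^{-1/2}$, since raising $q$ to this value gives $\Phi\le2+2/(m\rho)$. We may also assume that $d$ is a power of two, by covering the coordinates with two sets of such a size.

\begin{lemma}\label{lem:digital}
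The server can estimate $\bar\bv$ within $\mathcal O(\eta)$, with probability at least $3/4$, in
\[
\tO\Big(1+q+\frac1\rho+\frac q{\rho+\mu}\Big)\le\tO(m\Phi)
\]
rounds. Without memory, $\tO((1+q)(1+1/\rho))$ rounds suffice.
\end{lemma}

\begin{proof}
Round each sampled coordinate to a multiple of $\eta/\sqrt d$, and truncate it to a range of $e^{\mathcal O(\lambda)}$ such multiples. After a public shift, it is an integer of $\mathcal O(\lambda)$ bits. By Chebyshev's inequality, with probability at least $0.99$ no coordinate that we use is truncated.

To add integers over the air, each client sends each binary digit in its own channel use, with amplitude $0$ or $C\sqrt\lambda$. The server rounds the output and recovers the number of ones. By the Gaussian tail bound, all counts are correct with probability at least $0.99$. One integer takes $\mathcal O(\lambda)$ uses and energy $\mathcal O(\lambda^2)$. So a round carries $\Omega(\min\{1,\rho\}d/\lambda^2)\ge1$ integers.

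Let $n=\lceil q\rceil$. For each coordinate, the server averages $n$ independent samples from each client. Before rounding, this estimate has mean squared error at most $q\eta^2/n\le\eta^2$. Rounding moves it by at most $\eta$. Markov's inequality gives the stated accuracy.

Without memory, the clients make $n$ passes over the coordinates with fresh samples. This takes $\tO(n(1+1/\rho))$ rounds, which proves the first bound if $q\le1$ or $\mu\le\rho$. Otherwise $B>\rho d\ge C\lambda^2$, and we split the coordinates into $\mathcal O(\lambda/\mu)$ blocks that fit in memory. For each block, the clients add up $n$ samples and then send the sums. This takes $\tO(n/\mu+1/\rho)$ rounds.

The last inequality of the lemma holds because $q/(\rho+\mu)$ is at most both $\Phi_1$ and $1/\rho+\Phi_0$.
\end{proof}

We will use the following fact about clipping. If $\|\E\bv\|\le R/2$, then projecting $\bv$ onto the ball of radius $R$ does not increase its variance, and it moves the mean by at most
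\begin{equation}\label{eq:clip}
\E\big(\|\bv-\E\bv\|-R/2\big)_+\le\frac{\E\|\bv-\E\bv\|^2}{2R}.
\end{equation}

\begin{lemma}\label{lem:analog}
Suppose also that $\|\bar\bv_i\|\le j\eta$ for all $i$, where $1\le j\le m$. Then the server can estimate $\bar\bv$ within $\tO(\eta)$, with probability at least $3/4$, in $\tO(j\Phi)$ rounds.
\end{lemma}

\begin{proof}
We give one scheme for each of $\Phi_0$ and $\Phi_1$.

\emph{Scheme without memory.} If $q>1$, Lemma~\ref{lem:digital} uses $\tO(q+\Phi_0)$ rounds. If $q\le1$, each client projects a fresh sample onto the ball of radius $R=(2j+mq)\eta$ and sends it with gain $\sqrt{\rho d}/R$. The server rescales and averages $n$ rounds. By \eqref{eq:clip}, the bias is at most $\eta/2$. The sampling variance is at most $\eta^2$, and the channel adds variance $R^2/(nm^2\rho)$. So it suffices to take
\[
n=\Big\lceil\frac{R^2}{m^2\rho\eta^2}\Big\rceil\le1+\frac{8j}{m\rho}+4\Phi_0 .
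\]

\emph{Scheme with memory: parameters.} If $\mu d<C\lambda^3$, then $\mu\le C\lambda\rho$ and $\Phi_0\le C\lambda\Phi_1$, so the first scheme suffices. Otherwise let $b$ be the largest power of two not exceeding $\mu d/(C\lambda^3)$, and put $\beta=b/d$. Let $n$ be the least power of two with
\begin{equation}\label{eq:n}
n\ge j\Big(1+\frac1{m\rho}+\frac q\beta+\Big(\frac{q^2}{\beta\rho}\Big)^{1/3}\Big).
\end{equation}
It is enough to give a scheme with $\tO(n)$ rounds. Put
\[
\ell=\min\{n,1/\beta\},\qquad r=\max\{1,n\beta\},\qquad \pi=\min\{1,n\beta\},\qquad \Lambda=j^2+mq/r .
\]
Then $\ell r=n$ and $\pi r=n\beta\ge jq$. If $\pi=1$, then $r\ge q$, so $\Lambda\le j^2+m$. If $\pi<1$, then $r=1$ and $j<1/q\le mq$, so $\Lambda\le2jmq\le2m\pi$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda/\pi\le2jm\ \text{ always},\qquad \Lambda/\pi\le2m\ \text{ if }\pi<1 .
\end{equation}

\emph{Preprocessing.} Let $\mathbf U$ be the normalized Hadamard matrix times a public random diagonal sign matrix. For a unit vector $\mathbf e$, each coordinate of $\sqrt d\,\mathbf U\mathbf e$ is sub-Gaussian with variance proxy $1$. Apply this to the direction of $\bar\bv_i$. Apply it also to the eigenvectors of the covariance of $\bv_i$, and combine them by Jensen's inequality. With probability at least $0.99$, every coordinate of every $\mathbf U\bv_i$ then has absolute mean at most $j\delta$ and variance at most $mq\delta^2$, where
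\[
\delta^2=C\lambda\eta^2/d .
\]
Fix such a $\mathbf U$. Clients clip each coordinate of each rotated sample at $(2j+mq)\delta$ and round it to a multiple of $\delta$. By \eqref{eq:clip} and $mq\ge1$, a processed coordinate has bias at most $\delta$, variance at most $4mq\delta^2$ and absolute value at most $2(j+mq)\delta$.

\emph{Packets.} Split the coordinates into $\ell$ blocks, and split each block into $1/\pi$ sub-blocks of size $b$. Time is divided into slots. In the first $r$ rounds of slot $t\le\ell$, client $i$ averages $r$ processed samples on one privately and uniformly chosen sub-block of block $t$. Its packet $\p_{i,t}$ is this average divided by $\pi$, and is zero on all other coordinates. Given $\mathbf U$, the packets are independent. By \eqref{eq:Lambda}, the identity $\beta/\pi=r/n$ and \eqref{eq:n},
\begin{equation}\label{eq:packet}
\E\|\p_{i,t}\|^2\le\frac{4b\Lambda\delta^2}{\pi^2}\le\frac{8jmr\,d\delta^2}{n}\le8R_0^2,\qquad R_0^2:=m^2\rho r\,d\delta^2 .
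\end{equation}

Let $\bar\p=m^{-1}\sum_{i,t}\p_{i,t}$. Its mean is within $\sqrt d\,\delta$ of $\mathbf U\bar\bv$. If $\pi=1$, its variance is at most $4qd\delta^2/r\le4d\delta^2$. If $\pi<1$, its variance is at most $4\Lambda d\delta^2/(\pi m)\le8d\delta^2$. Hence $\E\|\bar\p-\mathbf U\bar\bv\|^2\le9d\delta^2=\tO(\eta^2)$.

\emph{Levels and storage.} The level of a packet is the least $k\ge0$ with $\|\p_{i,t}\|^2\le2^kR_0^2$. A packet of level $k$ is kept during the slots $t,\dots,t+2^k-1$.

By Bernstein's inequality, with probability at least $0.99$ every averaged coordinate has absolute value at most $C\lambda\delta(j+\sqrt{mq/r}+mq/r)$. Then \eqref{eq:packet} and $n^3\ge q^2/(\beta\rho)$ give
\[
\|\p_{i,t}\|^2\le C\lambda^2\frac{b\delta^2}{\pi^2}\Big(\Lambda+\frac{m^2q^2}{r^2}\Big)\le C\lambda^2R_0^2\Big(1+\frac{q^2}{\beta\rho n^2r}\Big)\le C\lambda^2\ell R_0^2 .
\]
So all levels are at most some fixed $k_*$ with $2^{k_*}=\mathcal O(\lambda^2\ell)$. Since $\ell\le d$, we have $k_*=\mathcal O(\lambda)$.

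By \eqref{eq:packet} and Markov's inequality, a packet has level $k$ with probability at most $16\cdot2^{-k}$. The number of level-$k$ packets that a client holds in a given slot is thus a sum of independent indicators with mean at most $16$. By the Chernoff bound, with probability at least $0.99$ all these numbers are at most $D=C\lambda$.

A client discards any packet that would exceed the limit $k_*$ or $D$. On the events above, nothing is discarded. In all cases it stores $\mathcal O(\lambda^2)$ packets, including the one under construction. Each consists of an index and $b$ integers of $\mathcal O(\lambda)$ bits. The total is $\mathcal O(\lambda^3b)\le B$.

\emph{Transmission.} After its first $r$ rounds, each slot has $r$ further rounds for each level $k\le k_*$. In these rounds a client sends the sum of its stored level-$k$ packets with gain $\sqrt{\rho d/(D2^kR_0^2)}$. The packets have disjoint supports, so the energy is at most $\rho d$.

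For block $t$ and level $k$, the server averages that block of the output over the $2^kr$ level-$k$ rounds in the slots $t,\dots,t+2^k-1$. It divides by the gain and by $m$, and then sums over blocks and levels. If nothing was discarded, the result is $\bar\p$ plus Gaussian noise of total variance
\[
\sum_{k\le k_*}\frac{d\cdot D2^kR_0^2}{\rho d\cdot m^2\cdot2^kr}=(k_*+1)Dd\delta^2=\tO(\eta^2).
\]
The server applies $\mathbf U^\top$, and Markov's inequality gives the stated accuracy. The number of rounds is at most $(\ell+2^{k_*})\,r\,(k_*+2)=\tO(n)$.
\end{proof}

Each call to Lemma~\ref{lem:digital} or~\ref{lem:analog} in Algorithm~\ref{alg} is repeated $\mathcal O(\lambda)$ times. The server keeps the estimate that is the center of the smallest ball containing a majority of the estimates \cite{ny}. If a majority are accurate, this at most triples the error. By Hoeffding's inequality, the failure probability of a call is then at most $e^{-C\lambda}$, for any desired constant $C$.

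\subsubsection{Tracking and descent}
For $i\in S$, let $\widetilde F_i=(m_S\alpha_i/w_S)F_i$. The factor is at most $2$, and $F_S$ is the average of the $\widetilde F_i$. Consecutive refresh points of type $S$ are at most $2\gamma/w_S$ apart. Between them, each $\nabla\widetilde F_i$ changes by at most
\[
\eta_S=4L\gamma/w_S .
\]

For a full gradient, $\bv_i$ is the average of $\tau_S$ stochastic gradients of $\widetilde F_i$. For a difference, it is the difference of two averages of $\lfloor\tau_S/2\rfloor$ stochastic gradients, taken at the two public points. In the second case $\|\bar\bv_i\|\le j\eta_S$ with $j\le m_S$. In both cases the variance is at most $24\sigma^2/\tau_S$. The lemmas therefore apply with $\eta=\eta_S$ and
\[
q=\frac{24\sigma^2}{m_S\tau_S\eta_S^2}=\frac32\Big(\frac\eps{L\gamma}\Big)^2q_S .
\]

Suppose that all calls succeed. Passing from $k$ to $k-j$ clears one binary digit of $k$. So $\g_{S,k}$ is a sum of at most $1+\log_2m_S$ estimates. Including the drift since the last refresh, we have
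\[
\|\g_S-\nabla F_S(\x)\|\le C_2\lambda^{C_2}\eta_S
\]
at every step, for an absolute constant $C_2$. The accuracy bounds of the two lemmas do not depend on $q$, so $C_2$ does not depend on $\gamma$. Choose
\[
\gamma=\frac{\eps}{32C_2\lambda^{C_2}JL}.
\]
Then $\|\g-\nabla F(\x)\|\le\eps/8$. If the algorithm does not stop, then $\|\g\|>\eps/2$, and smoothness gives
\[
F\Big(\x-\gamma\frac{\g}{\|\g\|}\Big)\le F(\x)-\gamma\Big(\|\g\|-\frac\eps8\Big)+\frac{L\gamma^2}2\le F(\x)-\frac{\gamma\eps}4 .
\]
So it stops inside the loop, at a point with $\|\nabla F(\hat\x)\|\le5\eps/8$.

There are $e^{\mathcal O(\lambda)}$ calls, so the probability that any of them fails can be made at most $\eps^2/(2G^2)$. By Assumption~\ref{a3},
\[
\E\|\nabla F(\hat\x)\|^2\le\Big(\frac{25}{64}+\frac12\Big)\eps^2\le\eps^2 .
\]

It remains to count rounds. The loop has $\tO(JK)$ steps. Type $S$ is therefore refreshed at most $R_S=\tO(Jw_SK)$ times, and we may take $R_S\ge m_S$ because $K\alpha_{\min}\ge1$. There are $\mathcal O(R_S/m_S)$ full gradients. For each power of two $j<M_S$, there are at most $R_S/j$ differences with gap $j$.

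By the two lemmas, type $S$ uses $\tO(R_S\,\Phi(m_S,q,\rho_S,\mu_S))$ rounds. Multiplying $q$ by $a\ge1$ multiplies $\Phi$ by at most $a^2$, and here $q=\tO(J^2)q_S$. The total number of rounds is thus
\[
\tO\Big(J^5K\sum_Sw_S\Phi_S\Big)\le\tO(J^6T_\eps).
\]
This proves Theorem~\ref{thm:ub}.\qed

\end{document}
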